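# Limits of Averaging Random Projections for Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed least squares becomes more accurate when it is averaged over many random projections. We determine how much more can be gained if least squares is replaced by an arbitrary local rule that sees the response and $d$ linear combinations of the rows or columns of the design, the outputs being combined by a plain average. Consider designs with at least $6d$ rows and columns and Gram matrix of trace at most $T$, coefficients of norm at most $B$, and Gaussian noise. Up to universal constants, the minimax in-sample error of such averages is the full-data minimax error plus $TB^2/d^3$. The worst-case error of averaged least squares is at least of order $TB^2/d$. The lower bound holds for any number of projections, and the upper bound is reached in the limit of infinitely many. For $n\times p$ Gaussian designs with $|n-p|\ge2$ and a fixed response, we also find an exact formula for the smallest mean squared distance between such an average and the least-squares solution.

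## 1 Introduction

Consider the linear model $Y=X\beta+\varepsilon$ with design $X\in\mathbb R^{n\times p}$ and i.i.d. centered noise of variance $\sigma^2$. Column-wise compression draws a random matrix $\phi\in\mathbb R^{p\times d}$, regresses $Y$ on the $d$ columns of $X\phi$, and maps the coefficients back to $\mathbb R^p$ (Maillard and Munos, 2009; Kabán, 2014). Thanei, Heinze and Meinshausen (2017) study the average of this estimator over infinitely many projections, the averaged compressed least squares estimator (ACLSE). They show that averaging squares the shrinkage factors in their bias bound and lowers the variance. The scheme suits parallel computing, since every worker returns a single vector and the vectors only have to be added.

This architecture does not require the workers to use least squares. One can replace
$$
\mathbb E_\phi\big[\phi\,(X\phi)^+Y\big]\qquad\text{by}\qquad \mathbb E_\phi\big[\phi\,\gamma(X\phi,Y)\big] \tag{1}
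$$
for any regression method $\gamma$. One can also change the law of $\phi$, or compress rows as well as columns. We ask how far these changes can improve the bounds of Thanei et al. The workers together hold the entire design, so it is not clear that there is any limit.

Later work has mostly analyzed particular choices of $\gamma$. Slawski (2018) compares compressed least squares with principal component regression. Dereziński et al. (2020b) and Patil and LeJeune (2024) relate averaged sketched estimators to ridge regression. The bias relative to a given ridge estimator can be reduced by adjusting the local penalty once the sketch size exceeds the effective dimension (Dereziński et al., 2020a; Romanov et al., 2024). Liu and Schäfer (2026) obtain higher-order corrections for sketches larger than the rank. The lower bounds of Bartan and Pilanci (2022) for averaged row-wise Gaussian sketches vanish as the number of workers grows.

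Lower bounds are also known for a single algorithm that makes $d$ matrix-vector products (Braverman et al., 2020; Dereziński et al., 2026; Shamir, 2026). A cube-root complexity under a trace constraint appears in that setting in Liu et al. (2023). These bounds say that one run cannot be accurate. They do not exclude a rule with huge variance and small bias, which is all that averaging needs.

We prove lower bounds for the average itself and match them with estimators of the form (1). Under a trace constraint, the smallest possible worst-case bias term has order $d^{-3}$. For Gaussian designs we compute the smallest possible distance to the least-squares solution exactly.

Both results use the rank of matrix-valued Fourier frequencies. This is the Fourier rank of Augustino et al. (2026), who use it for quantum query lower bounds. Related ideas are the Fourier equivalence of left and right products in Childs et al. (2021) and the approximation by ridge functions in Lin and Pinkus (1993).

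Section 2 defines the class of estimators and gives the worst-case bounds. Section 3 treats Gaussian designs, and Section 4 discusses the scope of the results.

## 2 Theoretical Results

Write $\Sigma=X'X$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, and let $\beta_i$ be the coordinates of $\beta$ in the corresponding eigenbasis. Put $m=\min(n,p)$. In this section the design is fixed and the criterion is
$$
\mathrm{MSE}(\hat\beta)=\mathbb E_\varepsilon\|X\beta-X\hat\beta\|^2 .
$$
For $d\le\operatorname{rank}X$, Theorem 4 of Thanei et al. (2017) bounds the MSE of the ACLSE by
$$
\sigma^2\tau+\sum_i\beta_i^2\lambda_iw_i^2,\qquad \tau\le d,\qquad w_i=\frac{\lambda_i+\operatorname{tr}\Sigma}{(d+1)\lambda_i+\operatorname{tr}\Sigma}.
$$
For $\operatorname{tr}\Sigma\le T$ this is at most a constant times
$$
\sigma^2d+T\|\beta\|^2/d, \tag{2}
$$
as is the single-projection bound of Kabán (2014). A better analysis of the ACLSE cannot improve the order of the second term. If $\Sigma$ has $2d$ nonzero eigenvalues, all equal to $T/(2d)$, the ACLSE halves the least-squares fit by symmetry. Its squared bias is then $T\|\beta\|^2/(8d)$ for $\beta$ in the row space of $X$. We therefore enlarge the class of estimators.

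**Definition 1.** A *local rule of dimension $d$* receives $Y$ and a random seed $\omega$ that is independent of the data. It computes $d$ products in turn, each of the form $Xv$ or $X'v$, and returns a vector $g\in\mathbb R^p$. The type of each product, its vector $v$, and the output $g$ may depend measurably on $\omega$, $Y$ and the earlier products.

The *averaged compressed estimator* (ACE) is $\hat\beta=\mathbb E_\omega[g]$. It is *standard* if $g=\phi\,\gamma(X\phi,Y)$, where $\phi$ is uniformly distributed on the $p\times d$ matrices with orthonormal columns.

In this section only the fitted values $X\hat\beta=\mathbb E_\omega[Xg]$ matter. We assume that $\mathbb E\|Xg\|$ is bounded over the set of $(X,\beta)$ under consideration. A rule may depend on this set and on the noise distribution.

The ACLSE is a standard ACE, because least squares depends only on the span of $\phi$. Definition 1 also covers local penalties, local tuning, sparse projections, row-wise compression and signed extrapolation over several dimensions up to $d$. A finite average of local rules, possibly different and dependent, has an ACE as its mean over the seeds. By Jensen's inequality, our lower bounds therefore hold for every finite average.

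The first result shows that standard ACEs can imitate adaptive and row-wise rules with no increase in dimension.

**Theorem 1.** *Let $d\le p$, and let $b(X,Y)$ be the output of a local rule of dimension $d$ without a seed. Assume that the types of its products are fixed in advance, and that its query vectors and output are continuous in $Y$ and the earlier products. Assume also that $b(XO,Y)=O'b(X,Y)$ for all orthogonal $O$. Then, on every compact set of pairs $(X,Y)$, the function $b$ is a uniform limit of standard ACEs of dimension $d$ with continuous $\gamma$.*

*Proof.* See Appendix.

Applying this to a penalized form of partial least squares gives the following bound.

**Theorem 2.** *Let $1\le d\le p$, $s=\lfloor d/4\rfloor$ and $\lambda,L,\delta>0$. There is a standard ACE of dimension $d$ such that, for all $X$ with $\lambda_1\le L$ and all $\beta$ and $\sigma$,*
$$
\mathrm{MSE}^{1/2}\le(1+\theta)^{1/2}\Big(\sum_i\frac{\lambda_i(\sigma^2+\lambda\beta_i^2)}{\lambda_i+\lambda}\Big)^{1/2}+\delta\,(\mathbb E\|Y\|^2)^{1/2},\qquad \theta=\frac{\lambda_{s+1}+\lambda}{\lambda(2s+1)^2}. \tag{3}
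$$
*In particular, for $T>0$ and $0<D\le d^3$ there is a standard ACE of dimension $d$ with*
$$
\mathrm{MSE}\le40\big(\sigma^2\min(D,m)+T\|\beta\|^2/D\big)\qquad\text{whenever }\operatorname{tr}\Sigma\le T. \tag{4}
$$

*Proof.* See Appendix.

Thus $d$ can be replaced in (2) by any number up to $d^3$. The next theorem shows that this is the limit.

**Theorem 3.** *Let $m\ge6d$ and $L,B>0$. For any fixed noise distribution, including $\varepsilon=0$, every ACE of dimension $d$ satisfies*
$$
\sup\big\{\mathrm{MSE}:\ \operatorname{rank}X\le6d,\ \lambda_1\le L,\ \|\beta\|\le B\big\}\ \ge\ \frac{LB^2}{1000\,d^2}.
$$

*Proof.* See Appendix.

**Corollary 1.** *Assume Gaussian noise, $m\ge6d$ and $T,B>0$. Let $R_d$ be the minimax MSE of ACEs of dimension $d$ over $\{\operatorname{tr}\Sigma\le T,\ \|\beta\|\le B\}$, and put $r^*=\min(\sigma^2m,\ \sigma B\sqrt T,\ TB^2)$. Then*
$$
10^{-4}\Big(r^*+\frac{TB^2}{d^3}\Big)\le R_d\le80\Big(r^*+\frac{TB^2}{d^3}\Big).
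$$
*The same bounds hold for standard ACEs. The minimax MSE over all estimators is of order $r^*$.*

*Proof.* See Appendix.

Put $D_0=B\sqrt T/\sigma$ and suppose that $1\le D_0\le m$, so that $r^*=TB^2/D_0$. The ACLSE needs $d$ of order $D_0$ to reach this rate. For the best local rule, $d$ of order $D_0^{1/3}$ is necessary and sufficient.

The two theorems also apply to other spectral constraints. Let $\sigma=0$ and $m\ge6d$, and consider $\|\beta\|\le B$ and the designs with $\lambda_i\le\mu_i$, for a nonincreasing sequence $\mu$. Letting $\lambda,\delta\to0$ in (3) shows that the minimax MSE of ACEs lies between
$$
\frac{B^2\mu_{6d}}{1000\,d^2}\qquad\text{and}\qquad\frac{9B^2\mu_{\lfloor d/4\rfloor+1}}{d^2}.
$$
Principal component regression with $d$ components has worst-case error $B^2\mu_{d+1}$. For polynomial decay, the best average therefore improves on it by a factor of exact order $d^2$.

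Theorem 3 cannot be proved by rotating one fixed spectrum. For a single vector $\phi\sim\mathcal N(0,I_p)$, a Gaussian integral gives
$$
(\Sigma+\lambda I)^{-1}X'Y=\frac{\mathbb E_\phi\big[\phi\,(X\phi)'Y\,e^{-\|X\phi\|^2/(2\lambda)}\big]}{\lambda\,\mathbb E_\phi\big[e^{-\|X\phi\|^2/(2\lambda)}\big]}. \tag{5}
$$
The denominator is $\lambda\det(I+\Sigma/\lambda)^{-1/2}$. If the spectrum is known, an ACE of dimension one thus reproduces ridge regression. We need several spectra, and the cancellation between them has to be exact because local rules can be arbitrarily large. Two lemmas provide this. Write $\langle M,X\rangle=\operatorname{tr}(M'X)$.

**Lemma 1.** *Let $\nu$ be a finite signed measure on $\mathbb R^{n\times p}$ such that $\hat\nu(M)=\int e^{\mathrm i\langle M,X\rangle}\nu(dX)=0$ whenever $\operatorname{rank}M\le d$. Let $g(X)$ be the output of a local rule of dimension $d$ for fixed $\omega$ and $Y$. If $g$ is $|\nu|$-integrable, then $\int g\,d\nu=0$.*

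**Lemma 2.** *Let $x_0,\dots,x_d>0$ be distinct, and let $c_0,\dots,c_d$ satisfy $\sum_jc_jr(x_j)=r(0)$ for all polynomials $r$ of degree at most $d$. Take integers $k_0,\dots,k_d\ge1$ and put $q=2d+\sum_jk_j$. Let $\Lambda_j$ be a $q\times q$ diagonal matrix in which $x_j$ occurs $k_j$ times and every other $x_i$ occurs $k_i+2$ times.*

*Under $\mathbb E_j$, let $X=U\Lambda_j^{1/2}V'$ with independent Haar orthogonal matrices $U,V$. Let $\Pi_j$ project onto the eigenspace of $XX'$ for $x_j$. Then*
$$
\sum_{j=0}^d\frac{c_j}{k_j}\,\mathbb E_j\big[\Pi_jX\,e^{\mathrm i\langle M,X\rangle}\big]=0\qquad\text{whenever }\operatorname{rank}M\le d .
$$

*Proofs.* See Appendix.

## 3 Averaging for Gaussian Designs

The designs of Lemma 2 have repeated eigenvalues, and one may wonder whether averaging also has a limit on typical designs. Now let $X$ have i.i.d. $\mathcal N(0,1)$ entries, put $N=\max(n,p)$, and fix $Y\ne0$. The target is the minimum-norm least-squares solution $X^+Y$.

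**Definition 2.** Let
$$
\mathcal E_d=\frac n{\|Y\|^2}\,\inf\ \mathbb E_X\|\hat\beta-X^+Y\|^2,
$$
where the infimum is over all ACEs of dimension $d$ with $\mathbb E_X\mathbb E_\omega\|g\|^2<\infty$.

In this normalization the zero estimator has error $m/(N-m-1)$.

**Theorem 4.** *Let $N\ge m+2$ and $1\le d<m$. Define*
$$
a_u=\prod_{i=1}^u\frac{2i\,(m+2i)}{(2i+1)(N+2i)},\qquad b_v=\prod_{i=1}^v\frac{(2i-1)(m+2i-1)}{2i\,(N+2i-1)} .
$$
*Then*
$$
\mathcal E_d=\sum_{\ell=d+1}^m\frac{\binom m\ell}{\binom N\ell}\sum_{u\ge v\ge0}a_ub_v\left[\frac{\ell-1}{(\ell+2v-1)(\ell+2v)}-\frac{\ell-1}{(\ell+2u)(\ell+2u+1)}\right]. \tag{6}
$$
*The infimum is approached, for all $Y$ simultaneously, by standard ACEs whose $\gamma$ is polynomial in $X\phi$ and linear in $Y$. Moreover,*
$$
\mathcal E_d\ \ge\ \mathcal L_d:=\frac2{(d+1)(d+2)}\prod_{i=0}^d\frac{m-i}{N-i},
$$
*and $\mathcal E_d\le2\big(N/(N-m-4)\big)^4\mathcal L_d$ if $N\ge m+5$.*

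*Proof.* See Appendix.

The error is thus positive for every $d<m$, but it can be far smaller than that of the ACLSE. By Thanei et al. (2017), the ACLSE multiplies the principal coordinates of $X^+Y$ by factors $t_i$ that depend on the spectrum and sum to $d$. By the Cauchy–Schwarz and Jensen inequalities, its normalized error is at least
$$
\mathbb E\sum_{i\le m}\frac{(1-t_i)^2}{\lambda_i}\ \ge\ \frac{(m-d)^2}{mN}.
$$
For $N=2m\to\infty$ and $d=10$, this lower bound tends to $1/2$. In contrast, $\mathcal E_{10}$ eventually lies between $7\cdot10^{-6}$ and $2.4\cdot10^{-4}$.

Formula (6) is also an exact Bayes risk. Let $p\ge n+2$, let the noise be Gaussian, and take the prior $\beta=X^+f$ with $f\sim\mathcal N(0,\alpha^2I_n)$ independent of $X$. Then $Y$ is independent of $X$, and the posterior mean is $\alpha^2(\alpha^2+\sigma^2)^{-1}X^+Y$. Use the loss $\|\hat\beta-\beta\|^2$, which is the excess prediction error at a new Gaussian observation. The infimal Bayes risk of ACEs with square-integrable local rules then exceeds the unrestricted Bayes risk by exactly $\alpha^4(\alpha^2+\sigma^2)^{-1}\mathcal E_d$.

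## 4 Discussion

Under a trace constraint, changing the local regression can lower the worst-case bias term of averaged compressed least squares from order $1/d$ to order $1/d^3$. No choice of projections, local rule or number of workers lowers it further once $\min(n,p)\ge6d$. For Gaussian designs, the corresponding limit is given exactly by (6).

Two restrictions matter. First, the upper bounds concern infinitely many projections, as does Theorem 4 of Thanei et al. We give no bound on the number needed to approach them. The constructions show that the lower bounds are sharp and are not proposed as practical algorithms.

Second, the lower bounds concern one round of plain averaging. They do not cover averages with normalized data-dependent weights, such as those of Dereziński and Mahoney (2019). By (5), no such extension can hold for infinitely many workers, since a ratio of two averages recovers ridge regression already for $d=1$.

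## References

Augustino, B., Chakrabarti, S., Fontana, E., Herman, D., Kim, J. L., Ozgul, G., and Voronova, N. (2026). Near-optimal quantum lower bounds for convex optimization via Fourier rank. arXiv:2609.09035.

Axelsson, O. and Lindskog, G. (1986). On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik*, 48.

Bartan, B. and Pilanci, M. (2022). Distributed sketching for randomized optimization: exact characterization, concentration and lower bounds. arXiv:2203.09755.

Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. (2020). The gradient complexity of linear regression. *COLT*.

Childs, A. M., Hung, S.-H., and Li, T. (2021). Quantum query complexity with matrix-vector products. *ICALP*.

Dereziński, M., Bartan, B., Pilanci, M., and Mahoney, M. W. (2020a). Debiasing distributed second order optimization with surrogate sketching and scaled regularization. arXiv:2007.01327.

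Dereziński, M., Epperly, E. N., and Meyer, R. A. (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

Dereziński, M., Liang, F., Liao, Z., and Mahoney, M. W. (2020b). Precise expressions for random projections: low-rank approximation and randomized Newton. arXiv:2006.10653.

Dereziński, M. and Mahoney, M. W. (2019). Distributed estimation of the inverse Hessian by determinantal averaging. *NeurIPS*.

Kabán, A. (2014). New bounds on compressive linear least squares regression. *AISTATS*.

Lin, V. Ya. and Pinkus, A. (1993). Fundamentality of ridge functions. *Journal of Approximation Theory*, 75.

Liu, Y. and Schäfer, F. (2026). Debiasing sketched ridge regression: a functional estimation perspective. arXiv:2611.41765.

Liu, Y., Zhao, H., Xu, Y., Yue, P., and Fang, C. (2023). Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. Preprint.

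Maillard, O.-A. and Munos, R. (2009). Compressed least-squares regression. *NIPS*.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Patil, P. and LeJeune, D. (2024). Asymptotically free sketched ridge ensembles: risks, cross-validation, and tuning. *ICLR*.

Romanov, E., Zhang, F., and Pilanci, M. (2024). Newton meets Marchenko-Pastur: massively parallel second-order optimization with Hessian sketching and debiasing. arXiv:2410.01374.

Shamir, O. (2026). A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.

Slawski, M. (2018). On principal components regression, random projections, and column subsampling. *Electronic Journal of Statistics*, 12.

Thanei, G.-A., Heinze, C., and Meinshausen, N. (2017). Random projections for large-scale regression. arXiv:1701.05325.

## Appendix

### Proof of Theorem 1

Enlarge the compact set so that it is invariant under $X\mapsto XO$. On this set, let $\mathcal F_t$ be the uniform closure of the finite sums $\sum_jG_j(X\phi_j,Y)$ with $\phi_j\in\mathbb R^{p\times t}$ and continuous real $G_j$. Concatenating matrices shows that $\mathcal F_{t-1}\cdot\mathcal F_1\subset\mathcal F_t$.

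Let $z_1,\dots,z_d$ be the products computed by the rule, and put $h_t=(Y,z_1,\dots,z_t)$. We claim that every continuous function of $h_t$ lies in $\mathcal F_t$. This is clear for $t=0$. For the induction step, the Stone–Weierstrass theorem reduces the claim to functions of the form
$$
G(h_{t-1})\cos(\xi'z_t+c).
$$
Let $v$ be the $t$-th query vector. On its compact range take a finite continuous partition of unity $(\psi_j)$, with $\psi_j$ supported within distance $\eta$ of a point $v_j$.

If $z_t=Xv$, the function is uniformly within $O(\eta)$ of
$$
\sum_jG(h_{t-1})\psi_j(v)\cdot\cos(\xi'Xv_j+c).
$$
If $z_t=X'v$, the same holds with last factor $\cos(v_j'X\xi+c)$. The last factor is a function of $Xv_j$ in the first case and of $X\xi$ in the second, so it lies in $\mathcal F_1$. The other factor lies in $\mathcal F_{t-1}$ by induction. This proves the claim.

Hence, for any $\delta>0$, the function $b$ is uniformly within $\delta$ of a vector-valued sum $\sum_jG_j(X\phi_j,Y)$ with $\phi_j\in\mathbb R^{p\times d}$. By a QR factorization we may assume $\phi_j'\phi_j=I$. For Haar orthogonal $O$, the vector $b(X,Y)=\mathbb E[O\,b(XO,Y)]$ is then within $\delta$ of
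$$
\sum_j\mathbb E[O\,G_j(XO\phi_j,Y)]=\sum_j\mathbb E[O\phi_j\phi_j'\,G_j(XO\phi_j,Y)].
$$
The equality follows by averaging over $O$ and $O(2\phi_j\phi_j'-I)$, which have the same law and the same product with $\phi_j$. Each $O\phi_j$ is uniformly distributed. The right side is therefore the standard ACE with $\gamma=\sum_j\phi_j'G_j$. ∎

### Proof of Theorem 2

First let $\|Y\|=1$. The ridge estimator $b^\lambda=(\Sigma+\lambda I)^{-1}X'Y$ minimizes $J(b)=\|Y-Xb\|^2+\lambda\|b\|^2$, and
$$
J(b)-J(b^\lambda)=(b-b^\lambda)'(\Sigma+\lambda I)(b-b^\lambda)\ge\|X(b-b^\lambda)\|^2. \tag{7}
$$
Compute $z_1=X'Y$, $z_2=Xz_1$, $z_3=X'z_2$, and so on up to $z_{4s}$. For $c\in\mathbb R^{2s}$ put $b_c=\sum_jc_jz_{2j-1}$, so that $Xb_c=\sum_jc_jz_{2j}$. Empty sums are zero.

For $\eta>0$ let $\hat c$ minimize $J(b_c)+\eta\|c\|^2$. This strictly convex quadratic problem has a solution that is continuous in $(Y,z_1,\dots,z_{4s})$ and unchanged by $X\mapsto XO$. So Theorem 1 applies to $b_{\hat c}$.

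To bound its error we combine deflation with a Chebyshev polynomial, as in Axelsson and Lindskog (1986). Let $\chi$ be the polynomial of degree $s$ defined by
$$
\chi(\sin^2\vartheta)=\frac{\sin((2s+1)\vartheta)}{(2s+1)\sin\vartheta}.
$$
Then $\chi(0)=1$, and $t\chi(t)^2\le(2s+1)^{-2}$ on $[0,1]$. Set
$$
r(x)=\chi\Big(\frac{x+\lambda}{\lambda_{s+1}+\lambda}\Big)\prod_{i=1}^s\frac{\lambda_i-x}{\lambda_i+\lambda}.
$$
This polynomial has degree $2s$. It satisfies $r(-\lambda)=1$ and $(\lambda_i+\lambda)r(\lambda_i)^2\le\theta\lambda$ for all $i$.

Let $c^*$ be the coefficient vector of the polynomial $(1-r(x))/(x+\lambda)$. Then $b_{c^*}=b^\lambda-r(\Sigma)b^\lambda$. By compactness, $\|c^*\|\le C$ for a constant depending only on $s,\lambda,L$. Comparing $\hat c$ with $c^*$ in (7) gives
$$
\|X(b_{\hat c}-b^\lambda)\|^2\le\theta\lambda\|b^\lambda\|^2+\eta C^2 .
$$
Choose $\eta$ small and apply Theorem 1 on $\{\lambda_1\le L,\ \|Y\|=1\}$. Extend the resulting $\gamma$ to all $Y$ by positive homogeneity. This gives a standard ACE with
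$$
\|X(\hat\beta-b^\lambda)\|\le(\theta\lambda)^{1/2}\|b^\lambda\|+\delta\|Y\|\qquad\text{for all }Y.
$$
A calculation in the eigenbasis shows that
$$
\mathbb E\|X(\beta-b^\lambda)\|^2+\lambda\,\mathbb E\|b^\lambda\|^2=\sum_i\frac{\lambda_i(\sigma^2+\lambda\beta_i^2)}{\lambda_i+\lambda}. \tag{8}
$$
The Minkowski and Cauchy–Schwarz inequalities now yield (3).

For (4), take $L=T$ and $\lambda=T/D$. The right side of (8) is at most $\sigma^2\min(D,m)+T\|\beta\|^2/D$. Since $\lambda_{s+1}\le T/(s+1)$, $s+1\ge d/4$ and $2s+1\ge d/3$, we have $\theta\le36D/d^3+1\le37$. Finally, $\mathbb E\|Y\|^2\le T\|\beta\|^2+n\sigma^2$. The last term of (3) is therefore absorbed by a small choice of $\delta$ depending only on $n$ and $D$. ∎

### Proof of Lemma 1

By truncating the output we may assume that $g$ is bounded. We use induction on $d$. For $d=0$ the function $g$ is constant and $\hat\nu(0)=0$.

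For $d\ge1$ the first product is fixed. Suppose it is $z=Xv$; the other case is symmetric. Write $\nu=fP$ with $P$ a probability measure and $f$ bounded. Let $P_z$ be the conditional law of $X$ given $z$, and put $\nu_z=fP_z$. If $\operatorname{rank}M\le d-1$, then for all $\xi\in\mathbb R^n$
$$
\mathbb E_P\big[e^{\mathrm i\xi'z}\,\hat\nu_z(M)\big]=\hat\nu(M+\xi v')=0 .
$$
By uniqueness of Fourier transforms, $\hat\nu_z(M)=0$ for almost every $z$. Using a countable dense set of such $M$ and the continuity of $\hat\nu_z$, we can choose the null set independently of $M$.

For almost every $z$, the function $g$ agrees $P_z$-almost surely with the output of a rule of dimension $d-1$. Hence $\int g\,d\nu_z=0$ by induction. Integrating over $z$ finishes the proof. ∎

### Proof of Lemma 2

Write $M=Z_0\phi'$ with $\phi\in\mathbb R^{q\times d}$ and $\phi'\phi=I$. Put $F(Z)=e^{\mathrm i\langle Z_0,Z\rangle}$. Order $\Lambda_j$ so that its first entry is $x_j$. By symmetry among the $k_j$ equal entries,
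$$
k_j^{-1}\mathbb E_j[\Pi_jX\,F(X\phi)]=\sqrt{x_j}\;\mathbb E_j[Ue_1e_1'V'\,F(X\phi)]. \tag{9}
$$
Let $Q=V'\phi$, with first row $w'$, and put $S=Q'\Lambda_jQ$ and $R=\Lambda_j^{1/2}QS^{-1/2}$. Then $R'R=I$ and $X\phi=URS^{1/2}$.

The reflection $V\mapsto(2\phi\phi'-I)V$ preserves $Q$, so we may replace $e_1'V'$ in (9) by $w'\phi'$. Given $V$, the reflection $U\mapsto U(2RR'-I)$ preserves $UR$. We may therefore replace $Ue_1$ by $URR'e_1=\sqrt{x_j}\,URS^{-1/2}w$.

The matrix $O=UR$ is uniform among those with orthonormal columns and is independent of $V$. Thus (9) equals
$$
x_j\,\mathbb E[\Psi(Q'\Lambda_jQ)\,ww']\,\phi',\qquad \Psi(S)=\mathbb E_O[F(OS^{1/2})\,O]\,S^{-1/2}.
$$
The function $\Psi$ does not depend on $j$ and is bounded on the possible values of $S$. It suffices to prove that
$$
\sum_jc_jx_j\,\mathbb E[f(Q'\Lambda_jQ)\,ww']=0\qquad\text{for all bounded measurable }f. \tag{10}
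$$

Let $\Gamma$ be a $q\times d$ standard Gaussian matrix with first row $h'$. For small symmetric $d\times d$ matrices $A_1,A_2$ put $C(x)=I+A_1+xA_2$. Integrating row by row gives
$$
\mathbb E\Big[hh'\,e^{-\frac12\operatorname{tr}(A_1\Gamma'\Gamma+A_2\Gamma'\Lambda_j\Gamma)}\Big]=C(x_j)^{-1}\det C(x_j)\ \prod_{i=0}^d\det C(x_i)^{-(k_i+2)/2}.
$$
The product over $i$ does not depend on $j$. The factor before it is the adjugate of $C(x_j)$, a polynomial in $x_j$ of degree at most $d-1$. The weights $c_jx_j$ annihilate all such polynomials.

The measures involved have exponential moments near the origin. Uniqueness of Laplace transforms therefore gives
$$
\sum_jc_jx_j\,\mathbb E[f_1(\Gamma'\Gamma,\Gamma'\Lambda_j\Gamma)\,hh']=0
$$
for all bounded measurable $f_1$.

Now realize $Q=\Gamma(\Gamma'\Gamma)^{-1/2}$, so that $w=(\Gamma'\Gamma)^{-1/2}h$. Applied entrywise, the last identity gives (10) with an additional indicator of $\{\Gamma'\Gamma\succeq\eta I\}$. Since $\|w\|\le1$, we can let $\eta\to0$ by dominated convergence. ∎

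### Proof of Theorem 3

By rescaling assume $L=1$. We use designs supported on a $q\times q$ block with $q=6d$. A product with such a design is determined by one product with the block, so we omit the zero padding from the notation.

*Choice of the spectra.* For $1\le j\le d$ let $\vartheta_j=(2j-1)\pi/(4d)$ and $x_j=\sin^2\vartheta_j$. Put $x_0=x_1/2$. Concavity of the sine gives $x_0\ge1/(4d^2)$, and also $x_0=\sin^2\vartheta_0$ with $0<\vartheta_0\le\vartheta_1/\sqrt2$.

The points $x_1,\dots,x_d$ are the zeros of the polynomial $\Omega$ of degree $d$ defined by $\Omega(\sin^2\vartheta)=\cos(2d\vartheta)$. Lagrange interpolation at zero gives
$$
|c_0|=\frac1{\Omega(x_0)}\le\frac1{\cos(\pi/\sqrt8)}<2.3
$$
and, for $j\ge1$,
$$
|c_j|=\frac{\cot\vartheta_j}d\cdot\frac{x_0}{x_j-x_0}\le\frac1{d\vartheta_j}\cdot\frac{\vartheta_1^2}{(2\vartheta_j/\pi)^2}=\frac\pi{(2j-1)^3}.
$$
Take $k_j=\lceil d/(2j-1)^2\rceil$ for $j\ge1$. These numbers sum to less than $3d$, so $k_0=4d-\sum_{j\ge1}k_j$ is at least $d$. Then $2d+\sum_jk_j=q$, and
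$$
\Big(\sum_j|c_j|\sqrt{q/k_j}\Big)^2\le6\,(2.3+\pi^3/8)^2<250. \tag{11}
$$

*The bound.* Under $\mathbb E_j$ draw $X$ as in Lemma 2. Independently draw $y$ uniformly from the unit sphere in $\mathbb R^q$, and set $\beta=\rho X^{-1}y$ with $\rho=B\sqrt{x_0}$. Then $\|\beta\|\le B$. The response $Y=\rho y+\varepsilon$ is independent of $X$, and its law does not depend on $j$.

Condition on $(\omega,y,\varepsilon)$ and apply Lemma 1 to each entry of the matrix-valued measure in Lemma 2. Integrating out the conditioning variables gives
$$
\sum_j\frac{c_j}{k_j}\,\mathbb E_j[y'\Pi_jX\hat\beta]=0 .
$$
The required integrability holds because $\mathbb E\|Xg\|$ and $\|X^{-1}\|$ are bounded.

On the other hand, $\mathbb E_j\|\Pi_jy\|^2=k_j/q$ and $\sum_jc_j=1$. Let $\mathcal R$ be the supremum in the theorem. The Cauchy–Schwarz inequality gives
$$
\frac\rho q=\sum_j\frac{c_j}{k_j}\,\mathbb E_j\big[y'\Pi_j(X\beta-X\hat\beta)\big]\le\sum_j\frac{|c_j|}{k_j}\sqrt{\frac{k_j\mathcal R}q}.
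$$
By (11), $\mathcal R\ge\rho^2/250\ge B^2/(1000d^2)$. ∎

### Proof of Corollary 1

Let $D_0=B\sqrt T/\sigma$, with $D_0=\infty$ if $\sigma=0$. For the upper bound take the best of three standard ACEs: the zero estimator, and those of (4) with $D=d^3$ and $D=\min(d^3,D_0)$.

Theorem 3 with $L=T/(6d)$ gives $R_d\ge TB^2/(6000d^3)$.

For $\sigma>0$ we add the usual hypercube argument. Let $k=\min(m,\lceil D_0\rceil)$ and let $X$ be $\sqrt{T/k}\,I_k$, padded with zeros. Let the first $k$ coordinates of $X\beta$ be independent and uniform on $\{\pm a\}$, where $a=\min(\sigma,B\sqrt T/k)$, and set the other coefficients to zero. Then $\|\beta\|\le B$.

Any estimator misses each sign with probability at least $\Phi(-1)>0.15$, where $\Phi$ is the standard normal distribution function. Its Bayes risk is therefore at least $0.15\,ka^2$. Since $\min(m,D_0)\le k\le2\max(1,D_0)$, this is at least $0.075\,r^*$. Combining the two lower bounds gives the stated constant.

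The hypercube bound holds for all estimators. The best of the zero estimator, least squares, and ridge regression with $\lambda=T/D_0$ has worst-case MSE at most $2r^*$, by (8). ∎

### Proof of Theorem 4

We expand $X^+$ in orthogonal polynomials indexed by partitions. The terms with at most $d$ rows will be ACEs, and the other terms will be orthogonal to every ACE.

*Zonal polynomials.* For a partition $\kappa$ of $|\kappa|$ with $\ell(\kappa)$ rows, put
$$
(t)_\kappa=\prod_{(i,j)\in\kappa}\Big(t+j-1-\frac{i-1}2\Big).
$$
The zonal polynomial $C_\kappa$ is a symmetric function of the eigenvalues of its argument, homogeneous of degree $|\kappa|$ and unaffected by additional zero eigenvalues. We use the following facts from Muirhead (1982, Sections 7.2–7.4 and 10.3).

1. In $m$ variables, the $C_\kappa$ with $\ell(\kappa)\le m$ are linearly independent. For $S\succeq0$ we have $C_\kappa(S)\ge0$, with equality if $\operatorname{rank}S<\ell(\kappa)$.
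2. $C_\kappa(I_r)=4^{|\kappa|}|\kappa|!\,(r/2)_\kappa/H(2\kappa)$, where $H(2\kappa)$ is the product of the hook lengths of $(2\kappa_1,2\kappa_2,\dots)$.
3. For $r\times r$ matrices $S_1,S_2\succeq0$, Haar orthogonal $O$ and $\ell(\kappa)\le r$, we have $\mathbb E\,C_\kappa(S_1OS_2O')=C_\kappa(S_1)C_\kappa(S_2)/C_\kappa(I_r)$.
4. For $A\in\mathbb R^{N\times N}$ and Haar orthogonal $O$, we have $\mathbb E\,e^{\operatorname{tr}(AO)}=\sum_{\ell(\kappa)\le N}C_\kappa(AA'/4)/((N/2)_\kappa|\kappa|!)$.
5. Let $W(X)$ be the smaller of the Gram matrices $X'X$ and $XX'$. For standard Gaussian $X$ and $t\ge0$,
$$
\frac{\mathbb E\det W(X+M)^t}{\mathbb E\det W(X)^t}=\sum_{\ell(\kappa)\le m}\frac{(-t)_\kappa}{(N/2)_\kappa|\kappa|!}\,C_\kappa(-M'M/2).
$$
The series converges locally uniformly in complex $(t,M)$.

From now on $\ell(\kappa)\le m$, and $P_\kappa(M)=C_\kappa(M'M/2)$.

*An orthogonal expansion.* The Bargmann transform $\mathcal Bf(M)=\mathbb Ef(X+M)$ maps Hermite polynomials to monomials. It is thus an isometry from Gaussian $L^2$ to power series, equipped with the inner product in which the monomials $M^\alpha$ are orthogonal with squared norm $\alpha!$.

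In this inner product, pairing a polynomial with $e^{\langle\cdot,M_1\rangle}$ evaluates it at $M_1$. Facts 3 and 4 give, for independent Haar matrices $U,V$,
$$
\mathbb E\,e^{\langle M,UM_1V\rangle}=\sum_\kappa\frac{P_\kappa(M)P_\kappa(M_1)}{h_\kappa},\qquad h_\kappa=(N/2)_\kappa\,|\kappa|!\,C_\kappa(I_m).
$$
Pair both sides with one of the invariant polynomials $P_\kappa$ and use linear independence. This shows that the $P_\kappa$ are orthogonal with squared norms $h_\kappa$.

Differentiation in a coordinate is adjoint to multiplication by that coordinate. By Euler's identity, the matrix-valued gradients $\nabla P_\kappa$ are therefore orthogonal with squared norms $2|\kappa|h_\kappa$.

Let $F=\frac12\log\det W$, so that $\nabla F=(X^+)'$. Both functions are square integrable because $N\ge m+2$. We have $\mathcal B\nabla F=\nabla\mathcal BF$. Indeed, this holds for the smooth functions $\frac12\log\det(W+\eta I)$. As $\eta\to0$, they and their gradients converge in $L^2$ by dominated convergence.

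Differentiating Fact 5 at $t=0$ gives
$$
\mathcal BF=\text{const}+\sum_{\kappa\ne\emptyset}\frac{(-1)^{|\kappa|+1}e_\kappa}{2(N/2)_\kappa|\kappa|!}\,P_\kappa,\qquad e_\kappa=\lim_{t\to0}\frac{(t)_\kappa}t .
$$
Let $G_\kappa$ be the matrix polynomial whose Bargmann transform is the gradient of the $\kappa$-th term. We obtain the orthogonal $L^2$ expansion $(X^+)'=\sum_\kappa G_\kappa$. By Fact 2,
$$
\mathbb E\|G_\kappa\|_F^2=\frac{|\kappa|}2\cdot\frac{4^{|\kappa|}e_\kappa^2}{H(2\kappa)}\cdot\frac{(m/2)_\kappa}{(N/2)_\kappa}. \tag{12}
$$

*Terms with at most $d$ rows.* If $\ell(\kappa)\le d$, then $C_\kappa(I_d)>0$. Fact 3 gives $P_\kappa(M)=\mathbb E_\phi[\pi_\kappa(M\phi)]$ for uniform $\phi$, where
$$
\pi_\kappa(Z)=C_\kappa(Z'Z/2)\,C_\kappa(I_p)/C_\kappa(I_d).
$$
Hence $\nabla P_\kappa(M)=\mathbb E_\phi[(\nabla\pi_\kappa)(M\phi)\,\phi']$.

On polynomials, $\mathcal B^{-1}P(X)=\mathbb E_{X_1}P(X+\mathrm iX_1)$ with $X_1$ standard Gaussian. The law of $X_1\phi$ does not depend on $\phi$. Therefore
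$$
G_\kappa(X)'Y=\mathbb E_\phi[\phi\,\Gamma_\kappa(X\phi)Y]
$$
for a real matrix polynomial $\Gamma_\kappa$. Finite sums of these terms are standard ACEs of the stated kind.

*Terms with more than $d$ rows.* Let $\ell(\kappa)>d$ and $\operatorname{rank}M\le d$. By Fact 1, the nonnegative polynomial $P_\kappa$ vanishes at $M$, so $\nabla P_\kappa(M)=0$. Homogeneity gives
$$
\mathbb E[G_\kappa(X)e^{\mathrm i\langle M,X\rangle}]=e^{-\|M\|_F^2/2}\,\mathcal BG_\kappa(\mathrm iM)=0 .
$$
By Lemma 1 and Fubini's theorem, every entry of $G_\kappa$ is orthogonal to every coordinate of every ACE in Definition 2.

Put $\Delta=\sum_{\ell(\kappa)>d}G_\kappa$. We have shown that $X^+Y-\Delta'Y$ is an $L^2$ limit of standard ACEs, and that $\Delta'Y$ is orthogonal to all ACEs. The infimum in Definition 2 is therefore $\mathbb E\|\Delta'Y\|^2$.

Since $\Delta(UX)=U\Delta(X)$ for orthogonal $U$, the matrix $\mathbb E[\Delta\Delta']$ is a multiple of $I_n$. It follows that
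$$
\mathcal E_d=\sum_{\ell(\kappa)>d}\mathbb E\|G_\kappa\|_F^2 . \tag{13}
$$

*Evaluation of the sum.* The number $e_\kappa$ vanishes if $\kappa$ contains the box $(3,2)$. As $d\ge1$, only the partitions $\kappa=(u+1,v+1,1^{\ell-2})$ with $u\ge v\ge0$ and $\ell\ge2$ contribute.

For these put $x=\ell+2u$ and $y=\ell+2v-1$, so that $2|\kappa|=x+y+1$. Multiplying over the boxes gives
$$
4^{|\kappa|}e_\kappa^2=4\big((\ell-1)!\,(2u)!!\,(2v-1)!!\big)^2,
$$
$$
H(2\kappa)=(\ell-1)!\,(\ell-2)!\cdot x(x+1)\,y(y+1)\cdot\frac{(2u+1)!\,(2v)!}{x-y},
$$
$$
\frac{(m/2)_\kappa}{(N/2)_\kappa}=\frac{\binom m\ell}{\binom N\ell}\prod_{i=1}^u\frac{m+2i}{N+2i}\prod_{i=1}^v\frac{m+2i-1}{N+2i-1}.
$$
The three factors of $H(2\kappa)$ come from the rows below the second, the upper left $2\times2$ block, and the rest of the first two rows. Substituting in (12) yields
$$
\mathbb E\|G_\kappa\|_F^2=\frac{\binom m\ell}{\binom N\ell}\,a_ub_v\,\frac{(\ell-1)(x-y)(x+y+1)}{x(x+1)\,y(y+1)}. \tag{14}
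$$
Since $(x-y)(x+y+1)=x(x+1)-y(y+1)$, equations (13) and (14) give (6).

All terms are nonnegative, and the term with $\ell=d+1$ and $u=v=0$ is $\mathcal L_d$. This proves the lower bound.

For the upper bound, note that $x+y+1\le2x$ and $x-y\le2(u+1)$. The last fraction in (14) is thus at most $4(u+1)/(\ell(\ell+1))$. Drop the factors $2i/(2i+1)$ from $a_u$ and $(2i-1)/(2i)$ from $b_v$. For $N\ge m+5$, Gauss's summation formula for ${}_2F_1$ at $1$ then gives
$$
\sum_u(u+1)a_u\le\frac{N(N-2)}{(N-m-2)(N-m-4)},\qquad\sum_vb_v\le\frac{N-1}{N-m-2}.
$$
Finally, successive values of $\binom m\ell/\binom N\ell$ have ratio at most $m/N$. Summing over $\ell>d$ therefore costs a factor of at most $N/(N-m)$. Together these estimates give $\mathcal E_d\le2\big(N/(N-m-4)\big)^4\mathcal L_d$. ∎
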